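# A Khatri–Rao prewhitening approach to blind identification of mildly underdetermined mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Khatri–Rao (KR) subspace approach to blind identification (BID) finds one column of the mixing matrix at a time by minimizing a nonconvex projection residual. In the overdetermined case, prewhitening makes this search easy. This paper asks whether some prewhitening can do the same for $K$ sources and $N<K$ sensors. Conventional prewhitening can leave spurious local minima already at $K=N+2$. We describe an iterative prewhitening that uses only the KR subspace, which is assumed to be known exactly. For every mixing matrix of full Kruskal rank with $N<K<4N/3$, it stops after finitely many steps and leaves no spurious local minimum. No incoherence, conditioning or randomness assumption is placed on the matrix. The stopping rule certifies the result, and we determine exactly which matrices can meet it. After prewhitening, a randomly initialized local search with an exactly solved nuclear-norm step returns an exact column in finitely many iterations, with probability one.

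**Keywords:** Khatri–Rao subspace; blind identification; prewhitening; underdetermined mixtures; spurious local minima

## 1. Introduction

This paper is concerned with blind identification (BID) of a mixing matrix $A\in\mathbb C^{N\times K}$ from local covariances

$$R_m=AD_mA^H,\qquad m=1,\dots,M, \tag{1}$$

where the $D_m$ are unknown diagonal matrices. Lee, Ma, Fu, Chan and Chi [1] decouple this problem into searches for rank-one matrices in the span of the $R_m$, the Khatri–Rao (KR) subspace. They prove two results. First, if $A$ has full Kruskal rank and $K\le 2N-2$, the search has no false solutions. Second, if $K\le N$, prewhitening makes $A$ unitary, and alternating projections then find a column in one iteration.

The second result holds however badly $A$ is conditioned, but it stops at $K=N$. Since more than $N$ vectors cannot be orthogonal, prewhitening is usually regarded as an overdetermined tool [1,2]. A local search, however, needs only the absence of spurious local minima. We therefore ask: *can a blindly computed prewhitening remove all spurious local minima for every underdetermined mixing matrix in some range of $K/N$?*

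Two lines of work are relevant. The first is algebraic. Under the exact model, $A$ can be computed by algebraic methods for more sources than we treat [3,4], and Sivan [5] recently gave a polynomial-time algorithm under Kruskal's condition. These results do not concern local minima.

The second line studies local search. Nakatsukasa et al. [6] prove local convergence of alternating projections. The real version of the criterion of [1] is also the fourth-order objective of the subspace power method [7]. The closest result to ours is that of Kileel, Klock and Pereira [8, Theorem 7]. For this objective and unit-norm columns, it excludes spurious local minima when $\|A\|_2^2\le 61/60$. This requires nearly orthogonal columns and $K\le 61N/60$. For a related quartic objective, Qu et al. [9] allow $K/N$ close to 3, but they assume a tight frame of very small coherence and locate the columns only approximately. For random matrices, [8,10] allow many more sources, but only within a sublevel set of the cost. All of these global guarantees assume favorable geometry of the unknown matrix.

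We show that the geometry can instead be produced blindly, for every matrix of full Kruskal rank with $N<K<4N/3$. The central object is the sum of squares $T$ of an orthonormal basis of the KR subspace. We prove that $\|T\|_2<4/3$ excludes spurious local minima. We then prove that a prewhitening can achieve this inequality if and only if every $d$-dimensional subspace, $d\geq1$, contains fewer than $4d/3$ columns of $A$.

The prewhitening is related to Tyler's estimator and Forster's transform [11,12], which require the columns to be known. Its iteration and potential function follow operator and tensor scaling [13,14]. What we add is the link between this scaling and local minima, together with the termination bound for KR subspaces.

Section 2 states the problem. Section 3 establishes the certificate, Section 4 develops the prewhitening, and Section 5 applies both to BID. Section 6 concludes.

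*Notation:* $X^*$ is the entrywise conjugate, $\circ$ the Hadamard product and $\odot$ the Khatri–Rao product. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Hermitian matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $X^{[3]}=X\circ X\circ X^*$. A contraction is a matrix $W$ with $\|W\|_2\le1$.

## 2. Background

### 2.1. KR subspace and column-decoupled criterion

Let the columns $a_1,\dots,a_K$ of $A$ have unit norm. Put $A_k=a_ka_k^H$, and let $\mathcal S$ be the real span of $A_1,\dots,A_K$. We assume throughout that

- **(A1)** $A^*\odot A$ has full column rank, and $\mathcal S$ is known exactly.
- **(A2)** $A$ has rank $N$.

As in [1], $\mathcal S$ is obtained from (1) when the source powers vary sufficiently. Assumption (A2) can be arranged by restricting to the range of $A$.

Let $P$ and $P^\perp$ be the orthogonal projectors onto $\mathcal S$ and its complement in the Hermitian matrices. The criterion of [1, Eq. (14)] is

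$$\min_{\|a\|_2=1}\ g(a)=\|P^\perp(aa^H)\|_F^2. \tag{2}$$

We also write $f(a)=\|P(aa^H)\|_F^2$, so that $f+g=1$ on the sphere.

A unit vector is *second-order stationary* if, along every great circle through it, $g$ has zero first derivative and nonnegative second derivative there. We call (2) *benign* if every such vector is a multiple of a column of $A$. A benign criterion has neither spurious local minima nor false global minima.

### 2.2. Source density

Define

$$\rho=\max_{\emptyset\ne J\subseteq\{1,\dots,K\}}\frac{|J|}{\dim\operatorname{span}\{a_k:k\in J\}}. \tag{3}$$

If $A$ has full Kruskal rank and $K\ge N$, then $\rho=K/N$.

The rank condition in (A1) is automatic when $\rho<2$. Indeed, a linear dependence among the $A_k$ can be taken real. Its positive and negative parts are then equal matrices of some rank $d$, and their common range contains at least $2d$ columns.

### 2.3. Conventional prewhitening

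Prewhitening by an invertible $W$ replaces $\mathcal S$ by $W\mathcal SW^H$, and the columns by $Wa_k/\|Wa_k\|_2$. It preserves (A1), (A2) and $\rho$. The conventional choice is $W=(A\bar DA^H)^{-1/2}$, where $\bar D$ holds the average source powers. This choice does not answer our question.

**Fact 1.** *Let $N\ge7$ and $K=N+2$, and fix any positive average source powers. There is an $A$ of full Kruskal rank for which (2) has a spurious local minimum, both before and after conventional prewhitening.*

The proof is given in Appendix A. These examples have $K<4N/3$, so the prewhitening of Section 4 repairs them.

## 3. A blind certificate

Let $B_1,\dots,B_K$ be an orthonormal basis of $\mathcal S$, and define

$$T=\sum_{i=1}^K B_i^2 .$$

The matrix $T$ does not depend on the basis, and $\operatorname{tr}T=K$. In the notation of [1], $T=\sum_iU_iU_i^H$, where the $U_i$ are the devectorized columns of $U_s$. It is therefore available without knowledge of $A$. For unitary $A$ we have $T=I$.

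**Theorem 1.** *Assume (A1) and (A2). If $\|T\|_2<4/3$, then problem (2) is benign.*

The constant cannot be raised above $3/2$. For three lines at $60^\circ$ in $\mathbb R^2$, the space $\mathcal S$ consists of all real symmetric matrices. Then $T=\frac32I$, and every real unit vector is a zero of $g$.

We first show that $T$ controls the hidden columns, and then prove the theorem.

### 3.1. Relating $T$ to the mixing matrix

Put $\Gamma=A^HA$ and $G=\Gamma\circ\Gamma^*$. The matrix $G$ is the Gram matrix of the $A_k$, and it is positive definite by (A1). Expanding the $B_i$ in the $A_k$ gives

$$T=A(G^{-1}\circ\Gamma)A^H. \tag{4}$$

**Fact 2.**

(a) *If $X$ is Hermitian with zero diagonal and $X\preceq\nu I$, then $X^{[3]}\preceq\nu^3I$.*

(b) *If $\|A\|_2^2\le1+\mu$, then $(1-\mu^2)I\preceq G\preceq(1+\mu)I$.*

(c) *$\Gamma^{[3]}\succ0$ and $T\succeq A(\Gamma^{[3]})^{-1}A^H$.*

**Proof.** Each part uses the Schur product theorem.

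For (a), note that $\nu^3I-X^{[3]}=(\nu I-X)^{[3]}\succeq0$.

For (b), let $Q=(1+\mu)I-\Gamma\succeq0$. Then $G=(1-\mu^2)I+Q\circ Q^*$. Also, $G$ has nonnegative entries and row sums $\|A^Ha_k\|_2^2\le1+\mu$.

For (c), we have $\Gamma^{[3]}=G\circ\Gamma\succeq\lambda_{\min}(G)I$, and

$$\begin{bmatrix}G&I\\ I&G^{-1}\end{bmatrix}\circ\begin{bmatrix}\Gamma&\Gamma\\ \Gamma&\Gamma\end{bmatrix}=\begin{bmatrix}\Gamma^{[3]}&I\\ I&G^{-1}\circ\Gamma\end{bmatrix}\succeq0 .$$

The Schur complement gives $G^{-1}\circ\Gamma\succeq(\Gamma^{[3]})^{-1}$. Now apply (4). □

For $\mu<1$, (4) and Fact 2(b) give $\|T\|_2\le1/(1-\mu)$. Hence Theorem 1 already covers the range $\|A\|_2^2\le61/60$ of [8] without prewhitening. The next fact goes in the opposite direction.

**Fact 3.** *If $\|T\|_2<4/3$, then $\|A\|_2^2<3/2$.*

**Proof.** Let $t=\|T\|_2$. By (A2), $K\ge N$, so $t\in[1,4/3)$.

Consider two columns with $|a_j^Ha_k|=c$. An orthonormal basis of $\operatorname{span}\{A_j,A_k\}$ extends to one of $\mathcal S$, so $T$ dominates the matrix (4) formed from these two columns alone. Adjust a phase so that $a_j^Ha_k=c$, and evaluate that matrix on the normalized vector $a_j+a_k$. This gives

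$$t\ge\frac{(1+c)(1-c^3)}{1-c^4}=1+\frac{c}{1+c^2}.$$

Thus $c<1/2$, and in particular $3tc^2<1$.

Next, Fact 2(c) gives $\|A(\Gamma^{[3]})^{-1/2}\|_2^2\le t$, that is, $\Gamma\preceq t\,\Gamma^{[3]}$. With $X=\Gamma-I$, this reads

$$X-tX^{[3]}\preceq(t-1)I. \tag{5}$$

We invert the entrywise map on the left by iteration. Let $X_0=0$ and

$$X_{n+1}=X-tX^{[3]}+tX_n^{[3]}.$$

Every $X_n$ is Hermitian with zero diagonal. If an entry of $X$ has modulus $c$, the corresponding entry of $X_n$ has the same phase and a modulus $c_n\in[0,c]$. Moreover,

$$c-c_{n+1}=t(c^3-c_n^3)\le3tc^2(c-c_n).$$

Hence $X_n\to X$.

Since $1\le t<4/3$, there is $\nu\in[0,1/2)$ with $t(1-\nu+\nu^2)=1$. Multiplying by $1+\nu$ gives $\nu=t-1+t\nu^3$. By (5), Fact 2(a) and induction, $X_n\preceq\nu I$ for every $n$. Therefore $\|A\|_2^2\le1+\nu<3/2$. □

### 3.2. Proof of Theorem 1

As in [8–10], we test the curvature in the direction of the nearest column. Let $a$ be second-order stationary, and abbreviate $f=f(a)$ and $g=g(a)$. Put $v_k=|a_k^Ha|^2$, and relabel so that $p=v_1$ is the largest. By (A2), $p>0$. We suppose that $p<1$ and derive a contradiction.

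*An upper bound on $f$.* By Facts 3 and 2(b), the spectrum of $G$ lies in $[\frac34,\frac32]$. On this interval, $1/\lambda\le2-\frac89\lambda$. Since $v$ and $G$ have nonnegative entries, $v^TGv\ge\|v\|_2^2$. Thus

$$f=v^TG^{-1}v\le\tfrac{10}9\|v\|_2^2,\qquad \sum_kv_k<\tfrac32 . \tag{6}$$

*An upper bound on $g$.* After changing the phase of $a_1$, write $a_1=\sqrt p\,a+\sqrt{1-p}\,w$, where $w\perp a$ has unit norm. Put $m=p/(1-p)$, and define

$$E_0=P^\perp(aa^H),\qquad E_1=P^\perp(aw^H+wa^H),\qquad E_2=P^\perp(ww^H).$$

Let $e=\|E_1\|_F^2$. The identity $P^\perp(A_1)=0$ gives

$$E_2=-mE_0-\sqrt m\,E_1. \tag{7}$$

Along the great circle through $a$ and $w$,

$$g(a\cos\theta+w\sin\theta)=g+2\theta\langle E_0,E_1\rangle+\theta^2\big(e+2\langle E_0,E_2\rangle-2g\big)+O(\theta^3).$$

Second-order stationarity and (7) therefore yield

$$\langle E_0,E_1\rangle=0,\qquad e\ge2(1+m)g. \tag{8}$$

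The matrices $(aw^H+wa^H)/\sqrt2$ and $ww^H$ are orthonormal. Their inner products with $E_1$ are $e/\sqrt2$ and $-\sqrt m\,e$. Bessel's inequality gives $e^2/2+me^2\le e$. Together with (8), this shows that

$$e\le\frac2{1+2m},\qquad g\le\frac1{(1+m)(1+2m)}=\frac{(1-p)^2}{1+p}. \tag{9}$$

We now distinguish three cases.

*Case 1: $p\le1/2$.* By (9), $f\ge p(3-p)/(1+p)\ge\frac53p$. By (6), $f<\frac53p$, a contradiction.

*Case 2: $1/2<p\le4/7$.* Put $\Delta=2p-1\in(0,\frac17]$. Subject to $0\le v_k\le p$ and $\sum_kv_k\le\frac32$, the norm of $v$ is at most that of $(p,p,\frac32-2p)$. Hence $\|v\|_2^2\le\frac34+\frac32\Delta^2$. Then (6) and (9) give

$$\frac{1-10\Delta^2}6\le g\le\frac{(1-\Delta)^2}{2(3+\Delta)}\le\frac{(1-\Delta)^2}6 .$$

This forces $\Delta\ge\frac2{11}>\frac17$, a contradiction.

*Case 3: $p>4/7$, that is, $m>4/3$.* Here we use $T$ directly. For orthonormal vectors $z$ and $y$,

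$$\begin{aligned}z^HTz=\sum_i\|B_iz\|_2^2&\ge\sum_i\Big[(z^HB_iz)^2+(\operatorname{Re}y^HB_iz)^2\Big]\\&=\tfrac32-\|P^\perp(zz^H)\|_F^2-\tfrac14\|P^\perp(zy^H+yz^H)\|_F^2 .\end{aligned} \tag{10}$$

Take

$$z=\frac{2\sqrt m\,a+w}{\sqrt{4m+1}},\qquad y=\frac{-a+2\sqrt m\,w}{\sqrt{4m+1}} .$$

By (7),

$$P^\perp(zz^H)=\frac{3mE_0+\sqrt m\,E_1}{4m+1},\qquad P^\perp(zy^H+yz^H)=-\frac{4\sqrt m(1+m)E_0+E_1}{4m+1}.$$

Since $\langle E_0,E_1\rangle=0$ and $z^HTz<4/3$, (10) becomes

$$\frac16<\frac{m(m+4)g+e/4}{4m+1}.$$

Inserting (9) and simplifying gives

$$8m<\frac2m+\frac{18}{1+m}.$$

For $m>4/3$, the left side exceeds $10$ and the right side is below $10$. This is again a contradiction, so $p=1$. □

## 4. KR prewhitening

Let $T(W)$ denote the matrix $T$ of the subspace $W\mathcal SW^H$. Theorem 1 suggests attenuating the directions in which $T(W)$ is large. Algorithm 1 does this repeatedly. Each update requires one orthonormalization and one $N\times N$ eigendecomposition.

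> **Algorithm 1.** KR prewhitening.
>
> **Input:** a basis of $\mathcal S$ and a parameter $\tau\in[1,4/3)$.
>
> 1. Set $W:=I$.
> 2. Orthonormalize a basis of $W\mathcal SW^H$, and compute $T(W)=U\operatorname{Diag}(t_1,\dots,t_N)U^H$.
> 3. If $\max_it_i<4/3$, stop.
> 4. Set $W:=U\operatorname{Diag}\big(\min\{1,(\tau/t_i)^{1/4}\}\big)U^HW$, and go to step 2.
>
> **Output:** $W$.

Let $\sigma$ be the minimum, over all linearly independent sets of columns of $A$, of the smallest singular value of the corresponding submatrix.

**Theorem 2.** *Assume (A1) and (A2).*

(a) *Every invertible $W$ satisfies $\|T(W)\|_2\ge\rho$. In particular, Algorithm 1 cannot stop if $\rho\ge4/3$.*

(b) *If $\rho\le\tau<4/3$, Algorithm 1 stops after at most*

$$\frac K\eta\log\frac{4N^2}{3\sigma^4}$$

*updates, where $\eta=\frac43-\tau-\tau\log\frac4{3\tau}>0$. The prewhitened problem (2) is then benign.*

The density need not be known. It is a fraction with denominator at most $N$, so $\tau=\frac43-\frac1{3N}$ is admissible whenever $\rho<4/3$. Thus the certificate is attainable exactly when $\rho<4/3$.

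For full Kruskal rank and $N<K<4N/3$, we may take $\tau=K/N$. The conditioning of $A$ then affects the bound on the number of updates only logarithmically, and it does not affect the conclusion.

The difficult step is a lower bound on the potential function. The Gram determinant in it can be very small, and we control it by confining a minimizer to a region where Fact 2(b) applies.

**Proof of Theorem 2.** For (a), let a set $J$ of columns span a space of dimension $d$. Choose an orthonormal basis of $W\mathcal SW^H$ whose first $|J|$ elements span $\{WA_kW^H:k\in J\}$. Their squares sum to a matrix of trace $|J|$ and rank at most $d$. Hence $\|T(W)\|_2\ge|J|/d$.

For (b), let $G(W)$ be the Gram matrix of the matrices $WA_kW^H$, and define

$$\Psi(W)=\log\det G(W)-2\tau\log\det(W^HW).$$

Hadamard's inequality gives $\Psi(I)\le0$. Let $B_i$ be an orthonormal basis of $W\mathcal SW^H$. For invertible $V$, put $Z=V^HV$. A change of basis gives

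$$\Psi(VW)-\Psi(W)=\log\det\big[\operatorname{tr}(ZB_iZB_j)\big]_{ij}-2\tau\log\det Z. \tag{11}$$

*Step 1: each update decreases $\Psi$.* For a positive definite $K\times K$ matrix $C$, we have $\log\det C\le\operatorname{tr}C-K$. Also, $\operatorname{tr}(ZB_iZB_i)\le\operatorname{tr}(Z^2B_i^2)$. For the update in step 4, (11) is therefore at most

$$\operatorname{tr}(Z^2T(W))-K-2\tau\log\det Z=-\sum_{t_i>\tau}\Big(t_i-\tau-\tau\log\frac{t_i}\tau\Big)\le-\eta .$$

The last inequality holds because some $t_i\ge4/3$. Every iterate is an invertible contraction. It remains to prove that all invertible contractions satisfy

$$\Psi(W)\ge-K\log\frac{4N^2}{3\sigma^4}. \tag{12}$$

By continuity in $\tau$, we may assume $\tau>\rho$ when proving (12).

*Step 2: a tangent inequality.* We claim that

$$\Psi(VW)-\Psi(W)\ge2\operatorname{tr}\big((T(W)-\tau I)\log Z\big)=\frac{d}{ds}\Psi(Z^{s/2}W)\Big|_{s=0}. \tag{13}$$

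The equality follows by differentiating (11). For the inequality, choose the $B_i$ so that the matrix in (11) is diagonal. In an eigenbasis of $Z$, with eigenvalues $z_j$,

$$\operatorname{tr}(ZB_iZB_i)=\sum_{j,l}z_jz_l|(B_i)_{jl}|^2,\qquad\sum_{j,l}|(B_i)_{jl}|^2=1.$$

By Jensen's inequality, the logarithm of this trace is at least $2\operatorname{tr}(B_i^2\log Z)$. Summing over $i$ proves (13).

*Step 3: an auxiliary potential.* Following [11,12], define

$$\Psi_0(W)=\sum_k\log\|Wa_k\|_2^2-\tau\log\det(W^HW),\qquad F(W)=\sum_k\frac{WA_kW^H}{\|Wa_k\|_2^2}.$$

Let $W$ be an invertible contraction, and let $\lambda_1\le\dots\le\lambda_N\le\lambda_{N+1}:=1$, where the first $N$ are the eigenvalues of $W^HW$. Order the columns by increasing $\|Wa_k\|_2$, and let $r_k$ be the rank of the first $k$.

The span of the first $k$ columns contains a unit vector $u$ with $\|Wu\|_2^2\ge\lambda_{r_k}$. This vector is a combination of $r_k$ independent columns among them, with coefficients of $\ell_1$ norm at most $\sqrt N/\sigma$. Hence

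$$\|Wa_k\|_2^2\ge(\sigma^2/N)\lambda_{r_k}.$$

By (3), at most $\rho d$ indices have $r_k\le d$. Therefore

$$-\sum_k\log\lambda_{r_k}=\sum_{d=1}^N\#\{k:r_k\le d\}\log\frac{\lambda_{d+1}}{\lambda_d}\le-\rho\log\det(W^HW).$$

It follows that

$$\Psi_0(W)\ge K\log(\sigma^2/N)-(\tau-\rho)\log\det(W^HW). \tag{14}$$

Thus $\Psi_0$ has compact sublevel sets among invertible contractions, and it has a minimizer $W_0$. Attenuating $W_0$ along a unit vector $u$ preserves feasibility. The corresponding derivative shows that $u^HF(W_0)u\le\tau$, so $F(W_0)\preceq\tau I$.

*Step 4: a confined minimizer.* Let $\mathcal D$ be the set of invertible contractions with $\|F(W)\|_2\le3/2$. It contains $W_0$. Apply Fact 2(b) to the normalized columns of $WA$. On $\mathcal D$, this gives

$$\Psi(W)\ge K\log\tfrac34+2\Psi_0(W).$$

By (14), $\Psi$ attains its minimum over $\mathcal D$ at some $W_\star$, and $W_\star$ satisfies (12).

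We claim that $\|F(W_\star)\|_2<3/2$. Otherwise, write $F=F(W_\star)$, and let $\Pi$ project onto its eigenspace for $3/2$. Put $V=I-(1-s)\Pi$, with $s<1$ close to $1$. Then

$$F(VW_\star)\preceq s^{-2}VFV=\tfrac32\Pi+s^{-2}(I-\Pi)F(I-\Pi)\preceq\tfrac32I.$$

Hence $VW_\star\in\mathcal D$.

For the normalized columns of $W_\star A$, Fact 2(a) gives $\Gamma^{[3]}\preceq\frac98I$. Fact 2(c) then gives $T(W_\star)\succeq\frac89F$, so

$$\operatorname{tr}\big((T(W_\star)-\tau I)\Pi\big)\ge(\tfrac43-\tau)\operatorname{tr}\Pi>0.$$

By the derivative formula in (13), $\Psi(VW_\star)<\Psi(W_\star)$ for $s$ close to $1$. This contradicts minimality and proves the claim.

*Step 5: the minimizer is global.* By the claim, $W_\star$ is a local minimizer of $\Psi$ among all invertible contractions. Let $W=VW_\star$ be any invertible contraction, and put $Z=V^HV$. For $s\in[0,1]$,

$$W_\star^HZ^sW_\star\preceq(1-s)W_\star^HW_\star+sW^HW\preceq I .$$

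The path $Z^{s/2}W_\star$ thus consists of contractions, so the derivative in (13) at $W_\star$ is nonnegative. Hence $\Psi(W)\ge\Psi(W_\star)$, which proves (12).

Step 1 now bounds the number of updates, and Theorem 1 gives the last assertion. □

## 5. Blind identification using the prewhitened subspace

### 5.1. Exact identification of one column

In this subsection, $\mathcal S$, $P$ and $a_k$ refer to the prewhitened problem. A column of the original matrix is recovered, up to scale, by applying $W^{-1}$.

To accelerate alternating projections, [1, Eq. (23)] introduces the convex problem

$$\min_{H\in\mathcal S}\ \|aa^H-H\|_F^2+\gamma\|H\|_* . \tag{15}$$

Under our certificate, this step is exact on a neighborhood whose size does not depend on $A$. This is an instance of finite termination at a sharp minimum [15].

**Fact 4.** *Suppose that $\|T\|_2\le4/3$ and $0<\gamma\le1$. If a unit vector $a$ satisfies $p=|a_k^Ha|^2\ge1-\gamma^2/25$, then the unique solution of (15) is $(p-\gamma/2)A_k$.*

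**Proof.** Write $H=cA_k+X$, with $X\in\mathcal S$ orthogonal to $A_k$. In an orthonormal basis beginning with $a_k$,

$$X=\begin{bmatrix}0&\beta^H\\ \beta&Y\end{bmatrix}.$$

For $X\ne0$, we have $A_k+X^2/\|X\|_F^2\preceq T$. Evaluating at $a_k$ gives

$$3\|\beta\|_2^2\le\|X\|_F^2=2\|\beta\|_2^2+\|Y\|_F^2 .$$

Hence $\|\beta\|_2\le\|Y\|_*$, and

$$|a^HXa|\le\big(2\sqrt{1-p}+1-p\big)\|Y\|_*\le\tfrac\gamma2\|Y\|_* .$$

Deleting off-diagonal blocks does not increase the nuclear norm, so $\|H\|_*\ge|c|+\|Y\|_*$. The objective in (15) is therefore at least

$$1+c^2-2cp+\gamma|c|+\|X\|_F^2,$$

with equality when $X=0$. This expression is uniquely minimized by $X=0$ and $c=p-\gamma/2>0$. □

To reach this neighborhood, we replace the eigenvector step of alternating projections by one shifted power step, as in [7,16].

> **Algorithm 2.** Column search.
>
> **Input:** the prewhitened subspace and $\gamma\in(0,1]$.
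>
> 1. Draw $a$ uniformly from the unit sphere.
> 2. Solve (15). If the solution has rank one, output a vector spanning its range and stop.
> 3. Set $d:=a+P(aa^H)a$ and $a:=d/\|d\|_2$, and go to step 2.

**Theorem 3.** *Assume (A1), (A2) and $\rho\le\tau<4/3$, and let (15) be solved exactly. After Algorithm 1, Algorithm 2 stops in finitely many iterations with probability one. Its output is a multiple of a column, and every column is output with positive probability.*

**Proof.** A rank-one element of $\mathcal S$ gives a global minimizer of (2). By Theorem 1, any output is therefore a multiple of a column.

Appendix B shows that, with probability one, the iteration in step 3 converges to a second-order stationary point. By Theorem 1, this limit is a multiple of a column. Fact 4 then forces termination.

Finally, the initial point lies in the neighborhood of any specified column with positive probability. □

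### 5.2. Complete identification

By Theorem 3, repeated runs eventually find every column. In a slightly smaller range, a fixed number of runs suffices.

**Theorem 4.** *Suppose that $A$ has full Kruskal rank, $N<K\le5N/4$, and $\mathcal S$ is known exactly. In exact arithmetic and with probability one, $K-N$ runs of Algorithms 1 and 2, together with linear algebra, identify $A$ up to column scaling and permutation.*

**Proof.** Suppose that $m<K-N$ columns have been found. Let the columns of $V$ be an orthonormal basis of their orthogonal complement. Then $V^H\mathcal SV$ is the KR subspace of the $K-m$ remaining vectors $V^Ha_k$. These vectors have full Kruskal rank, and their density is

$$\frac{K-m}{N-m}\le\frac{N+1}{2N-K+1}<\frac43 .$$

By Theorems 2 and 3, we obtain a nonzero multiple $b$ of some $V^Ha_k$.

Solve the linear system $V^HXV=bb^H$ for $X\in\mathcal S$. The compressed matrices are linearly independent. Hence $X$ is a positive multiple of $A_k$ plus a combination of the matrices already found. It follows that $XVb$ is a nonzero multiple of the new column $a_k$.

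After $K-N$ rounds, the remaining columns form an invertible matrix $A'$. We finish with the classical matrix pencil method [17]. Draw independent Gaussian vectors $\xi,\xi'$ orthogonal to the known columns, and put $L(\xi)=[B_1\xi,\dots,B_K\xi]$. Then

$$L(\xi)=A'\operatorname{Diag}(A'^H\xi)\,C$$

for a fixed $N\times K$ matrix $C$ of full row rank. Consequently,

$$L(\xi')L(\xi)^\dagger=A'\operatorname{Diag}\!\Big(\frac{a_k^H\xi'}{a_k^H\xi}\Big)A'^{-1}.$$

Since $K-N+2\le N$, any two remaining columns have linearly independent projections onto the complement of the known columns. The ratios are therefore well defined and distinct with probability one. The eigenvectors give $A'$. □

## 6. Conclusion

We have shown that prewhitening extends to mildly underdetermined mixtures when its aim is to remove spurious local minima. Given the exact KR subspace, Algorithm 1 achieves this for every mixing matrix of source density below $4/3$, and its stopping rule certifies the outcome.

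Three questions remain open. The best constant in Theorem 1 lies between $4/3$ and $3/2$, and we have not determined it. Theorem 3 does not bound the number of power steps. Finally, we have not analyzed errors in the estimated subspace, which prewhitening may amplify.

## Appendix A. Proof of Fact 1

Let $\omega=e^{2\pi i/3}$ and $u_l=(1,\omega^l,\omega^{2l})^T/\sqrt3$. Let $A^{(0)}$ be block diagonal with blocks $[I_3,u_0,u_1]$ and $I_{N-3}$. It satisfies (A1) and (A2).

The first block of its KR subspace consists of the Hermitian matrices with $X_{12}=X_{23}=X_{31}$. A matrix $xx^H$ belongs to this block exactly when

$$x_1x_2^*=x_2x_3^*=x_3x_1^*.$$

If the common value is zero, $x$ has at most one nonzero entry. Otherwise, the entries have equal moduli and the common value has a positive cube, so $x$ is a multiple of $u_0$, $u_1$ or $u_2$. Thus, apart from the columns, the criterion has exactly one zero up to phase. It is $u_2$ padded with zeros.

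Fix an invertible $W_0$. For $W_0A^{(0)}$, take a small closed ball in projective space around this extra zero, containing no column. The criterion is positive on the boundary of the ball.

The projector $P$ depends continuously on $(A,W)$ near $(A^{(0)},W_0)$. For nearby pairs, the minimum over the ball is therefore attained in its interior, and the ball still contains no column.

Apply this with $W_0=I$, and with the conventional prewhitener, which is continuous at $A^{(0)}$. Matrices of full Kruskal rank are dense, so one of them has both local minima. Their values are positive by [1, Theorem 1], which states that the columns are the only zeros under full Kruskal rank and $K\le2N-2$. □

## Appendix B. Convergence of the power iteration

The argument follows [7], adapted to complex vectors. We use two published results.

- **[18, Theorem 3.2].** Let $\phi$ be real analytic on $\mathbb R^n$, and let $(x_j)$ be a bounded sequence. Suppose that $\phi(x_j)-\phi(x_{j+1})\ge c\|\nabla\phi(x_j)\|\|x_{j+1}-x_j\|$ for some $c>0$. Suppose also that $\phi(x_j)=\phi(x_{j+1})$ implies $x_j=x_{j+1}$. Then $(x_j)$ converges.
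- **[19, Theorem 2].** Let a $C^1$ map of a manifold to itself have an everywhere invertible differential. Then the initial points converging to a fixed point whose differential has an eigenvalue of modulus greater than one form a null set.

Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and put $\Phi(a)=f(a)+\|a\|_2^4$. For unit $a$, let $H=P(aa^H)$. Then $\nabla\Phi(a)=4d$, where $d=(H+I)a$ and $\|d\|_2\ge1$.

Since $\|H\|_F^2=a^HHa=f(a)$, a negative eigenvalue of $H$ has square at most $f-f^2\le1/4$. The second derivative of $\Phi$ in a direction $w$ is therefore

$$2\|P(aw^H+wa^H)\|_F^2+4w^HHw+4\|w\|_2^2+8(\operatorname{Re}a^Hw)^2\ge2\|w\|_2^2 .$$

By homogeneity, $\Phi$ is convex, and the update $a\mapsto a^+=d/\|d\|_2$ is a local diffeomorphism of the sphere.

Let $\operatorname{grad}f$ denote the gradient on the sphere. Convexity and the definition of $a^+$ give

$$f(a^+)-f(a)\ge2\|d\|_2\|a^+-a\|_2^2,\qquad\|\operatorname{grad}f(a)\|_2\le4\|d\|_2\|a^+-a\|_2 .$$

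On the sphere, the polynomial $\phi(a)=(2\|a\|_2^2-3)f(a)$ equals $-f$ and has gradient $-\operatorname{grad}f$. The first cited result applies with $c=1/2$. Every trajectory therefore converges to a fixed point, which is stationary.

At a fixed point, the differential of the update is the restriction of $\nabla^2\Phi/(4+4f)$ to the tangent space. The Hessian of $g$ on the sphere is the restriction of $(4+4f)I-\nabla^2\Phi$. A direction of negative curvature for $g$ thus gives the differential an eigenvalue greater than one. By the second cited result, the limit is second-order stationary with probability one. □
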